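\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Good}{\mathcal G}
\newcommand{\Val}{\mathcal V}
\newcommand{\Tb}{\bar T}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\scal}[1]{\langle#1\rangle}
\DeclareMathOperator{\range}{Im}
\DeclareMathOperator{\Ker}{Ker}
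\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\sffamily The limits of adaptive sampling for $\ell_p$ Bregman
projections\\ with Gaussian sketches at degenerate solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the method of Bregman projections for a consistent linear system
$Ax=b$ and the Legendre function $(1/p)\norm{\cdot}_p^p$, $1<p<2$. We assume
that the limit point is degenerate: the columns of $A$ on its support have rank
$r$, with $1\le r<\rank A$. Each iteration uses a Gaussian sketch of size
$s<\rank A$, whose law is reweighted by the $\beta$-th power of the Bregman
distance to the sketched system. For every $s$ and every $\beta\ge0$ we prove
matching upper and lower bounds on the expected Bregman distance to the solution
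after $k$ iterations. When $s<r$, the rate is polynomial for $2\beta<r-s+1$, it
is $\exp(-\Theta(k^{1/3}))$ at equality, and it is $\exp(-\Theta(k^{1/2}))$ for
all larger $\beta$. Convergence is linear exactly when $s>r$, or $s=r$ and
$\beta>1/2$. We also show that the Q-linear convergence stated by Kostic and
Salzo for $p$-norms can fail at a degenerate solution, already for two lines in
the plane.
\end{abstract}

\section{Introduction}

Bregman's method \cite{BRE} looks for a common point of a family of convex sets
by projecting onto one set at a time with respect to
\begin{equation}
D_\phi(x,y)=\phi(x)-\phi(y)-\scal{x-y,\nabla\phi(y)}.
\end{equation}
We write $P_C(x)$ for the minimizer of $D_\phi(\cdot,x)$ over $C$ and $D_C(x)$
for the minimum. Kostic and Salzo \cite{KS} studied this method for possibly
uncountable families of affine sets, selected by a \emph{greedy}, a
\emph{random}, or an \emph{adaptive random} control. Their theorems state
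Q-linear convergence for all three, so that the controls differ only in the
contraction factor. The Hessian of the conjugate $\phi^*$ is allowed to be
singular, which brings in the $p$-norms with $1<p<2$. The influence of the
sketching control on the rate is left there as a topic for further study.

We show that, when the Hessian is singular, the control can change the order of
convergence, and we find how far adaptive sampling can go. The setting is the
following.

\begin{problem}[Degenerate $\ell_p$ projection]\label{P}
Let $1<p<2$ and $\phi=(1/p)\norm{\cdot}_p^p$ on $\R^n$. Let
$A\in\R^{m\times n}$, suppose that $C=\{x\,\vert\,Ax=b\}\neq\varnothing$, and
let $x_0\notin C$. Find $x_\star=P_C(x_0)$. We denote by $d$ the rank of $A$ and
by $r$ the rank of the columns of $A$ indexed by $\supp x_\star$, and we assume
that $1\le r<d$.
\end{problem}

For instance, if $A$ has full column rank, then $r$ is the number of nonzero
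entries of the solution. A \emph{sketch} is a matrix $S\in\R^{m\times s}$, and
it defines the set $C_S=\{x\,\vert\,S^*Ax=S^*b\}$. We denote by $\mu$ the
standard Gaussian measure on $\R^{m\times s}$.

\begin{algorithm}[Adaptive Gaussian sketch \& Bregman project]\label{algo}
Let $1\le s<d$ and $\beta\in[0,+\infty[$. Iterate
\begin{equation}
\begin{array}{l}
\text{for}\;k=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\text{draw $S_k$ from the probability measure proportional to }
D_{C_S}(x_k)^\beta\,\mu(dS)\\
x_{k+1}=P_{C_{S_k}}(x_k).
\end{array}\right.
\end{array}
\end{equation}
\end{algorithm}

\noindent
The values $\beta=0$ and $\beta=1$ give the random control \textbf{C2} and the
adaptive random control \textbf{C3} of \cite{KS}. The greedy control \textbf{C1},
which selects a set at maximal Bregman distance, formally corresponds to
$\beta=\infty$.

\subsection{Contribution}

Set $a=p/(2-p)$ and $\kappa=r-s+1-2\beta$. Our results on Problem~\ref{P} are as
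follows.
\begin{itemize}
\item For Algorithm~\ref{algo} with $s\le r$, the order of $\EE[D_C(x_k)]$ as
$k\to\infty$ is
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccccc}
 & $\kappa>2$ & $\kappa=2$ & $0<\kappa<2$ & $\kappa=0$ & $\kappa<0$\\\hline
$s<r$ & $k^{-a}$ & $(k\log k)^{-a}$ & $k^{-2a/\kappa}$
 & $\exp(-\Theta(k^{1/3}))$ & $\exp(-\Theta(k^{1/2}))$\\
$s=r$ & & & $k^{-2a/\kappa}$ & $\exp(-\Theta(k^{1/2}))$ & $\exp(-\Theta(k))$
\end{tabular}
\end{center}
For $s>r$ it is $\exp(-\Theta(k))$. Both the upper and the lower bounds hold for
every instance of Problem~\ref{P}, with constants depending on the instance, on
$s$, and on $\beta$. See Theorem~\ref{thm:main}.
\item There are two lines in $\R^2$ which satisfy the assumptions of \cite{KS}
and for which no control does better than $k^{-a}$ from $x_0=0$. For families
obeying the boundedness assumption of \cite{KS}, we characterize when the greedy
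control has a uniform Q-linear rate. See Proposition~\ref{prop:example} and
Theorem~\ref{thm:H2}.
\end{itemize}

We add some comments. 1) The main lower bound is the barrier
$\exp(-\Theta(k^{1/2}))$. For $s<r$ no finite $\beta$ gives linear convergence,
although the greedy control over all sketches finds $x_\star$ in one step.
2) Adaptive sampling can turn a polynomial rate into a stretched exponential or
a linear one. Still, it lowers the sketch size needed for linear convergence by
at most one. 3) The mechanism is the following. Near $x_\star$ the dual
objective has a narrow valley, and a large gain requires a rare sketch almost
parallel to it. A large $\beta$ finds such a sketch, but using it moves the
iterate off the valley floor. Ordinary sketches then carry most of the weight
until the iterate has returned. At error $t$ this takes about $\log(1/t)$ steps,
whence the exponent $1/2$. 4) We count projections only and do not charge for
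sampling from the adaptive law.

\subsection{Related works}

The sketch \& project framework is due to Gower and Richt\'arik \cite{GR}.
Sampling proportionally to the loss was analyzed in \cite{GMMN}, and
Steinerberger \cite{STE} considered arbitrary powers of the residual in the
Kaczmarz method. We take the parameter $\beta$ from there. For Bregman
projections, Sch\"opfer and Lorenz \cite{SL} and Yuan, Zhang, Wang, and Zhang
\cite{YZWZ} prove linear convergence with random and adaptive rules under an
error bound $D_C(x)\lesssim\norm{Ax-b}^2$, which fails in Problem~\ref{P}. These
analyses bound the worst contraction factor of a single step. That quantity does
not determine the rates obtained here (see Remark~\ref{rmk:onestep}).

Bargetz and Medjic \cite{BM} give a regularity condition for linear convergence
in Banach spaces, together with two planes in $\ell_3^3$ that violate it.
Sublinear upper bounds for entropic projections are studied in \cite{PEY}. In
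dual variables, Algorithm~\ref{algo} with $s=1$ and $\beta=0$ is the random
pursuit method \cite{SMG}. The comparison between the sketch size and the rank
of the Hessian also appears in upper bounds for second order subspace methods on
low-rank functions \cite{CST,HPT}. We know of no earlier work that determines
the order of convergence of adaptive sampling at a degenerate solution.

As for the tools, the upper bound $k^{-a}$ in Theorem~\ref{thm:H2} is the usual
consequence of a \L{}ojasiewicz inequality \cite{AB}. The tail of the smallest
singular value of a Gaussian matrix is classical \cite{CD}. We estimate hitting
times by drift arguments in the spirit of \cite{HAJ} and by Khas'minskii's
moment argument \cite{KHA}.

\subsection{Outline of the paper}

Section~\ref{sec:prelim} describes the dual objective near its minimizer.
Section~\ref{sec:H2} deals with the families of sets allowed in \cite{KS}.
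Section~\ref{sec:main} contains the analysis of Algorithm~\ref{algo}, and
Section~\ref{sec:appl} compares the three controls on systems with a sparse
solution.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic background}

We set $q=p/(p-1)>2$ and $\alpha=1/p-1/2=1/2-1/q$. Thus
$\phi^*=(1/q)\norm{\cdot}_q^q$ and $a=1/(2\alpha)=q/(q-2)$. The letters
$c,c',c_1,\dots$ denote positive constants that depend only on the data of the
problem and of the algorithm; $c$ and $c'$ may change at each occurrence. We
write $X\lesssim Y$ for $X\le cY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$.

Let $W=\range(A^*)$. We equip $W$ with the Euclidean norm
$\abs{z}=\norm{(A^*)^\dagger z}$, for which the columns of $A^*S$ are
independent standard Gaussian vectors under $\mu$. Inner products, gradients,
and the orthogonal projectors $\Pi_E$ in $W$ refer to this norm. Let
$y_\star=\nabla\phi(x_\star)$ and
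\begin{equation}
f\colon W\to\R_+,\qquad f(z)=\phi^*(y_\star+z)-\phi^*(y_\star)-x_\star^\top z.
\end{equation}
This function is $C^2$, strictly convex, and coercive, and $f(0)=0$. The next
fact restates the optimality conditions and the Pythagorean identity for
projections onto affine sets \cite[Section~2.2]{KS}.

\begin{fact}\label{fact:dual}
We have $P_C(x)=x_\star$ if and only if $z:=\nabla\phi(x)-y_\star\in W$, and
then $D_C(x)=f(z)$. In this case, let $C'=\{x'\,\vert\,A'x'=b'\}\supset C$ and
$E=\range(A'^*)\subset W$. Then $\nabla\phi(P_{C'}(x))=y_\star+z^+$, where
\begin{equation}
z^+=\argmin_{z+E}f,\qquad\text{and}\qquad D_{C'}(x)=f(z)-f(z^+).
\end{equation}
\end{fact}

We therefore work with $z_k=\nabla\phi(x_k)-y_\star$. For $z\ne0$, we call
$g=1-f(z^+)/f(z)\in[0,1]$ the \emph{gain} of the step. We set $f_k=f(z_k)$ and
denote by $g_k$ the gain of step $k$. The concavity of $t\mapsto t^{1/4}$ gives
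$f_k^{1/4}g_k\le4(f_k^{1/4}-f_{k+1}^{1/4})$, and hence
\begin{equation}\label{eq:tele}
\sum_{k\ge j}f_k^{1/4}g_k\le4f_j^{1/4}.
\end{equation}

\subsection{The dual objective near a degenerate solution}

Let $V=\{z\in W\,\vert\,z_j=0\text{ for all }j\in\supp x_\star\}$ and let $U$ be
its orthogonal complement in $W$. Then $\dim U=r$ and $\dim V=d-r\ge1$.
Subscripts $U$ and $V$ denote components, and we abbreviate $u=z_U$ and $v=z_V$.
Separating the coordinates in $\supp x_\star$ from the others, we obtain
\begin{equation}
f(z)=F(u)+G(z),\qquad G(z)=\frac1q\sum_{j\notin\supp x_\star}\abs{z_j}^q.
\end{equation}
Here $F\colon U\to\R_+$ is convex and $C^2$, and $F(0)=0$. Its Hessian at $0$ is
positive definite, because $y_\star$ has the same support as $x_\star$ and
restriction to that support is injective on $U$. For a level $t>0$ we set
\begin{equation}
\delta=t^\alpha,\qquad L=\log(1/\delta),\qquad R=R_t(z)=1+t^{-1/p}\sqrt{F(u)}.
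\end{equation}
The number $\delta$ is the aspect ratio of $\{f\le t\}$, and $R$ measures the
distance from $z$ to $V$. We will often use the identities
\begin{equation}
t^{1/p}=\delta\sqrt t=\delta^2t^{1/q}\qquad\text{and}\qquad t^{1-2/q}=\delta^2.
\end{equation}

\begin{fact}\label{fact:local}
For $t_0>0$ small enough and $0<t\le t_0$, the following hold.
\begin{enumerate}
\item On the convex set $\{F\le t_0\}$ we have
$\scal{\nabla^2F(u)e,e}\asymp\abs{e}^2$ for $e\in U$. Hence on this set
$F(u)\asymp\abs{u}^2$, $\abs{\nabla F(u)}\asymp\abs{u}$, and $\sqrt F$ is
Lipschitz continuous.
\item If $f(z)\le t$, then $f(z)\asymp\abs{u}^2+\abs{z}^q\lesssim\abs{z}^2$,
$\abs{\nabla G(z)}\lesssim\abs{z}^{q-1}\lesssim t^{1/p}$, and
$1\le R\le2/\delta$.
\item If $f(z)\le t$, then
$\scal{\nabla^2f(z)e,e}\lesssim\abs{e_U}^2+\delta^2\abs{e}^2$ for $e\in W$.
\end{enumerate}
\end{fact}

Indeed, (i) follows from the continuity of $\nabla^2F$. The other items follow
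from the $q$-homogeneity of $G$ and from $\abs{z}^q\lesssim\abs{u}^q+G(z)$. We
take $t_0<f(z_0)$ so small that $L\ge1$ for $t\le t_0$, and we will decrease it
finitely many times. A pair $(z,t)$ is \emph{admissible} if
$0<t/2\le f(z)\le t\le t_0$.

\begin{lemma}\label{lm:grad}
Let $E$ be a subspace of $W$ and $e\in E\setminus\{0\}$. There is a constant
$\rho>0$ such that, for every admissible pair $(z,t)$, the following hold.
\begin{enumerate}
\item $g\gtrsim\scal{\nabla f(z),e}^2\big/\big(t(\abs{e_U}^2+\delta^2\abs{e}^2)\big)$.
\item $\abs{\nabla f(z)}\gtrsim t^{1/p}R$.
\item If $\delta R<\rho$, then $\abs{\nabla f(z)_V}\gtrsim t^{1/p}$.
\end{enumerate}
Moreover, if $t_0\le f(z)\le f(z_0)$, then $\abs{\nabla f(z)}\gtrsim1$ and
$g\gtrsim\scal{\nabla f(z),e}^2/\abs{e}^2$. No constant depends on $E$ or $e$.
\end{lemma}

\begin{proof}
(i): The segment from $z$ to the minimizer of $f$ on $z+\R e$ lies in
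$\{f\le f(z)\}$. If $\scal{\nabla^2f\,e,e}\le\omega$ on this segment, then $f$
decreases along it by at least $\scal{\nabla f(z),e}^2/(2\omega)$. Now use
Fact~\ref{fact:local}(iii). The same argument and compactness give the last
assertion of the lemma.

(ii): By convexity $f(z)\le\scal{\nabla f(z),z}$, so that
$\abs{\nabla f(z)}\gtrsim t^{1-1/q}=t^{1/p}$. In addition,
$\abs{u}\lesssim\abs{\nabla F(u)}\le\abs{\nabla f(z)}+\abs{\nabla G(z)}
\lesssim\abs{\nabla f(z)}$.

(iii): We have $\abs{\nabla f(z)}\lesssim\sqrt t$ and
$\abs{u}\lesssim\delta R\sqrt t$. Hence
$t/2\le\scal{\nabla f(z),z}\lesssim\rho t+\abs{\nabla f(z)_V}\,t^{1/q}$, and it
suffices to take $\rho$ small.
\end{proof}

\section{Failure of linear convergence for affine sets}\label{sec:H2}

In this section $C=\bigcap_{i\in I}C_i$, where $C_i=\{x\,\vert\,A_ix=b_i\}$, and
$x_{k+1}=P_{C_{\xi_k}}(x_k)$ for a control sequence $(\xi_k)$ in $I$. We start
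with an example.

\begin{proposition}\label{prop:example}
Let $n=2$, $C_\pm=\{(\eta_1,\eta_2)\,\vert\,\eta_1\pm\eta_2=1\}$, and $x_0=0$.
Then alternating projections satisfy $D_C(x_k)\asymp k^{-a}$, and every control
sequence satisfies $D_C(x_k)\gtrsim k^{-a}$.
\end{proposition}

\begin{proof}
Repeating a projection has no effect, so it is enough to consider alternating
projections. By symmetry we start with $C_+$, so that $x_1=(1/2,1/2)$. Let
$0<\omega\le1/2$. By the optimality conditions, the projection of
$(1\mp\omega,\omega)\in C_\pm$ onto $C_\mp$ is $(1\pm\omega',\omega')$, provided
that $\omega'\in\left]0,\omega\right[$ solves
\begin{equation}
\omega^{p-1}-\omega'^{\,p-1}=\pm\big((1\pm\omega')^{p-1}-(1\mp\omega)^{p-1}\big).
\end{equation}
Such a solution exists. Indeed, the left-hand side is the larger one at
$\omega'=0$, by strict subadditivity of the power $p-1$, and the smaller one at
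$\omega'=\omega$. The right-hand side is $\asymp\omega$. Thus, if $\omega_k$ is
the second coordinate of $x_k$ and $\lambda_k=\omega_k^{p-1}$, then
$\lambda_k-\lambda_{k+1}\asymp\lambda_k^{q-1}$. It follows that $\lambda_k\to0$,
$\lambda_{k+1}/\lambda_k\to1$, and $\lambda_{k+1}^{2-q}-\lambda_k^{2-q}\asymp1$.
Since $x_\star=(1,0)$, we conclude that
$D_C(x_k)\asymp\omega_k^2+\lambda_k^q\asymp k^{-q/(q-2)}$.
\end{proof}

\begin{remark}
This example falls under \cite[Proposition~4.1(d)]{KS}; we use the numbering of
the arXiv version. Hence the inequality $\sigma_{\mathcal C}<1$ of
\cite[Lemma~4.4(i)]{KS}, and the Q-linear convergence claimed there for the
three controls, do not hold in the stated generality. The cause is the relative
Taylor estimate in \cite[Fact~2.1(xi)]{KS}, which can fail for a singular
Hessian. At $y_\star=(1,0)$, the increment $(\varepsilon^q,\varepsilon)$ gives
$D_{\phi^*}\asymp\varepsilon^q$, whereas the quadratic form is
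$\asymp\varepsilon^{2q}$. This objection does not apply to invertible Hessians,
and in particular not to entropic optimal transport.
\end{remark}

Let $H=[\nabla^2\phi^*(y_\star)]^{1/2}$. The following condition is part of
assumption \textbf{H2}$_1$ of \cite{KS}. It always holds when $I$ is finite.
\begin{enumerate}[label={\rm\textbf{H}}]
\item\label{H} $\sup_{i\in I}\norm{A_i^*(A_iH^2A_i^*)^\dagger A_i}<+\infty$.
\end{enumerate}

\begin{theorem}\label{thm:H2}
In Problem~\ref{P}, suppose that \ref{H} holds and that the greedy control is
well defined. Let $E_i=\range(A_i^*)$ and let $V_0$ be the span of the subspaces
$E_i\cap V$, $i\in I$.
\begin{enumerate}
\item If $V_0=V$, then the greedy step has gain $g\gtrsim1$ on
$\{0<f\le f(z_0)\}$. Hence the greedy control converges Q-linearly.
\item If $V_0\ne V$, then the greedy control satisfies
$D_C(x_k)\lesssim k^{-a}$. Moreover, for every $k\ge1$ there is a point $x$, with
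$P_C(x)=x_\star$ and $D_C(x)\le D_C(x_0)$, from which any $k$ projections leave
$D_C\gtrsim k^{-a}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The $E_i$'s span $W$, so their union contains a basis of $W$. Applying
Lemma~\ref{lm:grad} to the vectors of this basis, we see that the greedy gain is
$\gtrsim1$ on $\{t_0\le f\le f(z_0)\}$, and $\gtrsim\delta^2R^2$ when
$t=f(z)\le t_0$.

(i): Only the case $\delta R<\rho$ remains. Choose a basis of $V$ in the union
of the $E_i\cap V$. Lemma~\ref{lm:grad}(i) and (iii) give
$g\gtrsim t^{2/p}/(t\delta^2)=1$.

(ii): We have $g_k\gtrsim f_k^{1/a}$, so $f_{k+1}^{-1/a}-f_k^{-1/a}\gtrsim1$.
This is the upper bound. Next, let $e\in E_i$ and
$e'=A_i^*(A_iH^2A_i^*)^\dagger A_iH^2e\in E_i$. Since
$HA_i^*(A_iH^2A_i^*)^\dagger A_iH$ is a projector onto $\range(HA_i^*)$, we have
$He'=He$, that is, $e-e'\in E_i\cap V$. By \ref{H},
\begin{equation}\label{eq:transv}
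\dist(e,V_0)\le\abs{e'}\lesssim\abs{e_U}.
\end{equation}
Let $\bar v\in V$ be a unit vector orthogonal to $V_0$. Start from
$\lambda\bar v$, where $\lambda^{q-2}=\varepsilon/k$ and $\varepsilon$ is a small
constant. A step $e=z-z^+$ satisfies $\scal{\nabla f(z^+),e}=0$, so the strong
convexity of $F$ yields $f(z)-f(z^+)\gtrsim\abs{e_U}^2$. Therefore the numbers
$\abs{e_U}^2$ add up to $O(\lambda^q)$. By \eqref{eq:transv} and the
Cauchy--Schwarz inequality, $k$ steps change the component along $\bar v$ by
$O(\sqrt{k\lambda^q})=O(\sqrt\varepsilon\,\lambda)$, which is at most
$\lambda/2$. The final value of $f$ is thus $\gtrsim\lambda^q\asymp k^{-a}$.
\end{proof}

\section{Convergence rates with adaptive Gaussian sketches}\label{sec:main}

Inequality \eqref{eq:transv} rules out directions that are almost parallel to
$V$ and far from $V_0$. Gaussian sketches do contain such directions, and the
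rate depends on how often the control finds them. We first study a single step.
We then bound from above and from below the time spent at a given level, and we
conclude with the theorem.

\subsection{Analysis of one step}

Let $\Gamma=A^*S\colon\R^s\to W$ and $E=\range(\Gamma)$. Under $\mu$, the
subspace $E$ is uniformly distributed and $\Gamma_U,\Gamma_V$ are independent
standard Gaussian matrices. The sequence $(z_k)$ is a Markov chain which, at a
point $z\ne0$, draws the sketch from
\begin{equation}
\nu=\frac{g^\beta}{\EE_\mu[g^\beta]}\,\mu.
\end{equation}
Since $s<d$, we have $\mu(z\in E)=0$, so almost surely the chain never hits $0$.

Until Theorem~\ref{thm:main} we assume that $s\le r$. We set $\ell=r-s+1\ge1$, so
that $\kappa=\ell-2\beta$. Almost surely $\Gamma_U$ is injective, and we define
\begin{equation}
E_U=\range(\Gamma_U),\qquad\Lambda=\Gamma_V\Gamma_U^\dagger,\qquad
T=1+(1+\norm{\Gamma_V})\norm{\Gamma_U^\dagger}.
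\end{equation}
Then $E=\{w+\Lambda w\,\vert\,w\in E_U\}$ and $\abs{w+\Lambda w}\le T\abs{w}$.

\begin{fact}\label{fact:gauss}
The following hold.
\begin{enumerate}
\item Let $E'$ be a uniformly distributed subspace of dimension $s'\ge1$ in
$\R^{d'}$, $d'\le d$, and let $e$ be a unit vector. Then
$\PP(\abs{\Pi_{E'}e}\le\varepsilon)\lesssim\varepsilon$. If $s'<d'$, then also
$\PP(\dist(e,E')\le\varepsilon)\lesssim\varepsilon$.
\item For $x\ge1$,
$\mu(T\ge x)\asymp\mu(\norm{\Gamma_U^\dagger}\ge x)\asymp x^{-\ell}$.
\item Under $\mu$, the subspace $E_U$ is uniformly distributed in $U$ and
independent of $T$.
\end{enumerate}
\end{fact}

\begin{proof}
(i): The two quantities are distributed as the norms of the first $s'$ and of
the last $d'-s'$ coordinates of a uniform unit vector.

(ii): The rows of $\Gamma_U^\dagger$ have norms $1/d_i$, where $d_i$ is the
distance from the $i$-th column of $\Gamma_U$ to the span of the others. Each
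$d_i^2$ is chi-square with $\ell$ degrees of freedom. This gives the tail of
$\norm{\Gamma_U^\dagger}$. That of $T$ follows, because $\norm{\Gamma_V}$ is
independent of $\Gamma_U$ and has moments of all orders.

(iii): An orthogonal transformation of $U$ preserves both the law of $\Gamma$
and the value of $T$.
\end{proof}

For a level $t\le t_0$, let $\Tb=\min\{T,1/\delta\}$ and
$M(\gamma)=\EE_\mu[\Tb^\gamma]$. By Fact~\ref{fact:gauss}(ii),
\begin{equation}\label{eq:M}
M(\gamma)\asymp1\ \ (0\le\gamma<\ell),\qquad M(\ell)\asymp L,\qquad
M(\gamma)\asymp\delta^{\ell-\gamma}\ \ (\gamma>\ell).
\end{equation}
We further define
\begin{equation}
B=\begin{cases}
M(2\beta)&\text{if }\ell=1\\
\EE_\mu[\Tb^{2\beta}(1+\log\Tb)]&\text{if }\ell\ge2,
\end{cases}
\qquad Z=R^{2\beta}+M(2\beta),\qquad\vartheta=\frac BZ.
\end{equation}
Integrating the tail of $T$, we find $B\asymp1$ if $\kappa>0$, and
$B\asymp L\,M(2\beta)$ if $\kappa\le0$ and $\ell\ge2$. The time spent at level
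$t$ will turn out to be of order
\begin{equation}\label{eq:N}
N=N(t):=\frac{B}{\delta^2M(2\beta+2)}\asymp
\begin{cases}
\delta^{-2}&\text{if }\kappa>2\\
\delta^{-2}/L&\text{if }\kappa=2\\
\delta^{-\kappa}&\text{if }0<\kappa<2\\
L^2&\text{if }\kappa=0,\ \ell\ge2\\
L&\text{if }\kappa<0,\ \ell\ge2,\text{ or }\kappa=0,\ \ell=1\\
1&\text{if }\kappa<0,\ \ell=1.
\end{cases}
\end{equation}

Let $(z,t)$ be admissible. Write $z-z^+=w+\Lambda w$ with $w\in E_U$, and set
$u^+=u-w$ and $R^+=R_t(z^+)$. We compare this step with the one that ignores
$G$, namely
\begin{equation}
w_0=\argmin_{w'\in E_U}F(u-w'),\qquad\chi=\sqrt{F(u-w_0)/F(u)}\in[0,1],
\end{equation}
with $\chi=0$ if $u=0$. Both $w_0$ and $\chi$ depend on the sketch only through
$E_U$.

\begin{lemma}\label{lm:step}
For every admissible pair $(z,t)$, the following hold.
\begin{enumerate}
\item $\abs{w}+\abs{w_0}\lesssim\sqrt t$ and
$\abs{w-w_0}\lesssim T\abs{z^+}^{q-1}$.
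\item $\chi R\le R^+\le\chi R+c_1\Tb$.
\item $\abs{z^+-z}\lesssim t^{1/q}\delta^2\,\Tb(R+\Tb)$.
\item $g\lesssim(1+\delta T)^2\delta^2(R+R^+)^2$ and $g\lesssim\delta^2(R+\Tb)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): The points $u$, $u^+$, and $u-w_0$ lie in $\{F\le t\}$, which gives the
first bound. Let $w'=w_0-w$. The optimality conditions yield
$\scal{\nabla F(u-w_0),w'}=0$ and
$\scal{\nabla F(u^+),w'}=-\scal{\nabla G(z^+),w'+\Lambda w'}$. Therefore
\begin{equation*}
\abs{w'}^2\lesssim\scal{\nabla F(u^+)-\nabla F(u-w_0),w'}
\lesssim\abs{z^+}^{q-1}\,T\abs{w'}.
\end{equation*}

(ii): The first inequality follows from $F(u^+)\ge F(u-w_0)$. By (i),
$\abs{w-w_0}\lesssim\min\{Tt^{1/p},\sqrt t\}=\Tb t^{1/p}$. The second inequality
follows because $\sqrt F$ is Lipschitz continuous.

(iii)--(iv): By (ii),
\begin{equation}\label{eq:w}
\abs{w}\le\abs{u}+\abs{u^+}\lesssim t^{1/p}(R+R^+)\lesssim t^{1/p}(R+\Tb).
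\end{equation}
Taylor's formula at $z^+$ and Fact~\ref{fact:local}(iii) give
$tg\lesssim(1+\delta^2T^2)\abs{w}^2$, and hence the first bound in (iv). If
$T\le1/\delta$, the remaining claims follow from this, \eqref{eq:w}, and
$\abs{z^+-z}\le T\abs{w}$. If $T>1/\delta$, they follow from
$\abs{z^+-z}\lesssim t^{1/q}$ and $g\le1$.
\end{proof}

\begin{lemma}\label{lm:law}
For every admissible pair $(z,t)$, the following hold.
\begin{enumerate}
\item There is an event $\Good$, with $\mu(\Good)\ge1/2$, on which
$g\gtrsim\delta^2R^2$, $T\lesssim1$, and $\chi\le1-c$.
\item $\EE_\mu[\psi(g)]\gtrsim\EE_\mu[\psi(c\delta^2\Tb^2)]$, uniformly over all
nondecreasing $\psi\colon\R_+\to\R_+$.
\item For each fixed $\gamma\ge0$,
$\EE_\mu[g^\gamma]\asymp\delta^{2\gamma}(R^{2\gamma}+M(2\gamma))$. Consequently,
\begin{equation}\label{eq:dens}
\frac{d\nu}{d\mu}\asymp\frac{g^\beta}{\delta^{2\beta}Z}
\lesssim\frac{R^{2\beta}+\Tb^{2\beta}}{Z},\qquad
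\nu(\Good)\gtrsim\frac{R^{2\beta}}{Z},\qquad
\EE_\nu[g]\gtrsim\frac{\vartheta}{N}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Lemma~\ref{lm:grad}(i)--(ii), with $e=\Pi_E\nabla f(z)$, gives
$g\gtrsim\delta^2R^2\abs{\Pi_E\nabla f(z)}^2/\abs{\nabla f(z)}^2$. The argument
of Lemma~\ref{lm:grad}(i), applied to $F$, gives
$1-\chi^2\gtrsim\abs{\Pi_{E_U}\nabla F(u)}^2/\abs{\nabla F(u)}^2$ when $u\ne0$.
By Fact~\ref{fact:gauss}, for suitable constants each of the three requirements
fails with probability at most $1/6$.

(ii): Since $1\le\Tb\le1/\delta$, by Fact~\ref{fact:gauss}(ii) it is enough to
show that
\begin{equation}\label{eq:tail}
\mu(g\ge c\delta^2x^2)\gtrsim x^{-\ell}\qquad(1\le x\le1/\delta).
\end{equation}
If $\delta R\ge\rho$, this follows from (i). Let $\delta R<\rho$, and condition
on a value of $\Gamma_U$ with $\norm{\Gamma_U^\dagger}\ge x$. Choose a unit
vector $\omega\in\R^s$ with $\abs{\Gamma_U\omega}\le1/x$ and
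$\scal{\nabla f(z),\Gamma_U\omega}\ge0$, and set $e=\Gamma\omega$. Then $e_V$ is
a standard Gaussian vector in $V$. With a fixed positive probability,
$\abs{e_V}\le1$ and $\scal{\nabla f(z),e_V}\ge\abs{\nabla f(z)_V}/2$. In that
case $\abs{e_U}^2+\delta^2\abs{e}^2\le3/x^2$, and Lemma~\ref{lm:grad}(i) and
(iii) give $g\gtrsim t^{2/p-1}x^2=\delta^2x^2$. This proves \eqref{eq:tail}.

(iii): The upper bound on the moments comes from Lemma~\ref{lm:step}(iv), and
the lower bound from (i) and (ii). Taking $\gamma=\beta$ and $\gamma=\beta+1$,
and noting that $\vartheta/N=\delta^2M(2\beta+2)/Z$, we obtain \eqref{eq:dens}.
\end{proof}

The next lemma is the source of the stretched exponential rates. By
\eqref{eq:dens}, a large value of $\vartheta$ promises a large gain. Item (ii)
shows that it also makes $\log R$ increase, while $\log R$ has a range of only
$O(L)$.

\begin{lemma}\label{lm:drift}
Suppose that $\ell\ge2$ and let $(z,t)$ be admissible. Then the following hold.
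\begin{enumerate}
\item $\EE_\nu[\log(R^+/R)]\le-c+c'\vartheta$.
\item If $\kappa\le0$, then $\EE_\nu[\log(R^+/R)]\ge c\vartheta-c'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): On $\Good$ we have $\chi\le1-c$ and $\Tb/R\lesssim1$. So
Lemma~\ref{lm:step}(ii) yields
$\log(R^+/R)\le\log(1+c_1\Tb/R)-c\mathbf 1_\Good$. Let $0<\varepsilon<1$.
Distinguishing the cases $\Tb\le\varepsilon R$ and $\Tb>\varepsilon R$, we get
\begin{equation*}
(R^{2\beta}+\Tb^{2\beta})\log(1+c_1\Tb/R)
\le2c_1\varepsilon R^{2\beta}+c_\varepsilon\Tb^{2\beta}(1+\log\Tb).
\end{equation*}
For a small fixed $\varepsilon$, \eqref{eq:dens} then gives
$\EE_\nu[\log(R^+/R)]\le(-cR^{2\beta}+c'B)/Z$. It remains to note that
$R^{2\beta}\ge Z-B$.

(ii): We first bound the negative part of $\log(R^+/R)$. It vanishes if $u=0$.
Otherwise it is at most $\log(1/\chi)$, and $\chi\gtrsim\dist(u,E_U)/\abs{u}$.
Since $s<r$, Fact~\ref{fact:gauss}(i) gives $\EE_\mu[\log(1/\chi)]\lesssim1$. As
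$\chi$ and $T$ are independent under $\mu$, \eqref{eq:dens} yields
$\EE_\nu[\log(1/\chi)]\lesssim1$.

It remains to show that the positive part has mean $\gtrsim\vartheta$ when
$\vartheta\ge1$. Let $\eta=\ell/(8\beta)\in\left]0,1/4\right]$. From
$R^{2\beta}\le B\lesssim L^2\delta^\kappa$ we get
$\delta R\lesssim L^{1/\beta}\delta^{4\eta}$. Hence $\delta R\le\delta^{3\eta}$
if $t_0$ is small. Consider the event
\begin{equation*}
\mathcal J=\{g\ge\delta^{2\eta},\ T\le\delta^{-1-\eta}\}.
\end{equation*}
On $\mathcal J$, the first bound in Lemma~\ref{lm:step}(iv) gives
$\delta(R+R^+)\gtrsim\delta^{2\eta}$. For small $t_0$ this implies
$R^+/R\gtrsim\delta^{-\eta}$, and so $\log(R^+/R)\gtrsim L$. By
Lemma~\ref{lm:law}(ii),
\begin{equation*}
\EE_\mu[g^\beta;\,g\ge\delta^{2\eta}]
\gtrsim\delta^{2\beta}\int_{c'\delta^{\eta-1}}^{1/\delta}x^{2\beta-1-\ell}\,dx
\gtrsim\delta^{2\beta}M(2\beta)\gtrsim\delta^\ell,
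\end{equation*}
where we used $2\beta\ge\ell$ and \eqref{eq:M}. On the other hand, $g\le1$ and
$\mu(T>\delta^{-1-\eta})\lesssim\delta^{\ell+\eta\ell}=o(\delta^\ell)$. Thus
$\nu(\mathcal J)\gtrsim M(2\beta)/Z$, and the positive part has mean
$\gtrsim L\,M(2\beta)/Z\asymp\vartheta$.
\end{proof}

\subsection{Upper bound on the time spent at one level}

\begin{lemma}\label{lm:halving}
Let $t\le t_0$, start the chain at a point of $\{0<f\le t\}$, and let $\tau$ be
the first $k$ with $f_k\le t/2$. Then $\EE[\tau]\lesssim N(t)$.
\end{lemma}

\begin{proof}
All quantities are computed at the fixed level $t$. We claim that there is a
function $h$ on $\{f\le t\}$ with $0\le h\lesssim N$ and
\begin{equation}\label{eq:h}
\EE_\nu[h(z^+)]-h(z)\le-c+c'\vartheta(z)\qquad\text{whenever }f(z)>t/2.
\end{equation}
If $\ell\ge2$, take $h=\log R\lesssim L\lesssim N$ and use
Lemma~\ref{lm:drift}(i). If $\ell=1$, take $h=1-\vartheta=R^{2\beta}/Z$. In this
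case $E_U=U$ and $\chi=0$. Hence on $\Good$ we have $R^+\lesssim1$, and so
$\vartheta(z^+)\gtrsim1$. By \eqref{eq:dens},
$\EE_\nu[\vartheta(z^+)]\gtrsim1-\vartheta(z)$, which gives \eqref{eq:h}.

Now sum \eqref{eq:h} over $k<\min\{\tau,K\}$ and use
$\vartheta\lesssim N\,\EE_\nu[g]$. We obtain
\begin{equation*}
\EE[\min\{\tau,K\}]\lesssim N+N\,\EE\Big[\sum_{k<\tau}g_k\Big]\le3N,
\end{equation*}
because $g_k\le2(f_k-f_{k+1})/t$ for $k<\tau$. Finally, let $K\to\infty$.
\end{proof}

\begin{remark}\label{rmk:global}
On $\{t_0\le f\le f(z_0)\}$, Lemma~\ref{lm:grad} and Fact~\ref{fact:gauss}(i)
give $\mu(g\ge c)\ge1/2$, and hence
$\EE_\nu[g]\ge\EE_\mu[g^{\beta+1}]\gtrsim1$. So the expected time to reach
$\{f\le t_0\}$ is bounded uniformly on that set. Together with
Lemma~\ref{lm:halving}, this shows that $z_k\to0$ almost surely.
\end{remark}

\subsection{Lower bound on the time spent at one level}

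We need to show that the chain does not skip a given level and that it stays
there long enough. In this subsection, the quantities attached to a point $z$
are computed at the level $t=f(z)$. We set
\begin{equation}
\Val=\{z\,\vert\,0<f(z)\le t_0,\ F(u)\le G(z)\},\qquad
\zeta=\frac{\sqrt{f(z)}}{\abs{z}},\qquad
\Delta=\Big(\log\frac{\abs{z}}{\abs{z^+}}\Big)_+,
\end{equation}
and we call $\Val$ the \emph{valley}. On $\Val$ we have $\abs{z}\asymp t^{1/q}$
and $\abs{u}\lesssim\delta\abs{z}$, so $\abs{v}\ge\abs{z}/2$ if $t_0$ is small.

\begin{lemma}\label{lm:jump}
Let $0<f(z)\le t_0$ and $0<\varepsilon\le1/2$.
\begin{enumerate}
\item If $z\in\Val$, then
$\nu(\abs{z^+}\le\varepsilon\abs{z})\lesssim\varepsilon^{1/4}\vartheta/N$ and
$\EE_\nu[\Delta]\lesssim\delta^2R\,M(1)+\vartheta/N$.
\item If $z\notin\Val$, then
$\nu(\abs{z^+}\le\varepsilon\abs{z})\lesssim(\varepsilon\zeta)^{1/2}$ and
$\EE_\nu[\Delta]\lesssim\zeta^{1/2}$. Moreover, $\EE_\nu[g]\gtrsim1$ and
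$\EE_\nu[\abs{z^+-z}^{1/2}]\lesssim f(z)^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\min\{\Delta,\log2\}\le2\min\{1,\abs{z^+-z}/\abs{z}\}$, we have
\begin{equation}\label{eq:Delta}
\EE_\nu[\Delta]\le2\,\EE_\nu\Big[\min\Big\{1,\frac{\abs{z^+-z}}{\abs{z}}\Big\}\Big]
+\int_0^{1/2}\nu(\abs{z^+}\le\varepsilon\abs{z})\,\frac{d\varepsilon}{\varepsilon}.
\end{equation}

(i): We first prove that
\begin{equation}\label{eq:over}
\mu(\abs{z^+}\le\varepsilon\abs{z})\lesssim\varepsilon^{1/4}\delta^\ell.
\end{equation}
On this event $T\abs{w}\ge\abs{z}/2$, so $T\gtrsim1/\delta$ and the probability
is $\lesssim\delta^\ell$. We may therefore assume that $\varepsilon$ is small.
The event $T>\varepsilon^{-1/4}/\delta$ has probability
$\lesssim\varepsilon^{1/4}\delta^\ell$. Suppose instead that
$T\le\varepsilon^{-1/4}/\delta$ and $\abs{z^+}\le\varepsilon\abs{z}$. Since
$z_V^+=v-\Lambda w$ and $\abs{z}^{q-2}\lesssim\delta^2$, Lemma~\ref{lm:step}(i)
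gives
\begin{equation}\label{eq:hit}
\abs{v-\Lambda w_0}\lesssim\varepsilon\abs{z}+T^2(\varepsilon\abs{z})^{q-1}
\lesssim(\varepsilon+\varepsilon^{q-3/2})\abs{z}\lesssim\varepsilon^{1/2}\abs{v}.
\end{equation}
Given $\Gamma_U$, the vector $\Lambda w_0$ is a centered Gaussian vector in $V$
with covariance $\varrho^2\mathrm{Id}$, where
$\varrho=\norm{\Gamma_U^\dagger w_0}\lesssim\delta\norm{\Gamma_U^\dagger}\abs{v}$.
Considering its component along $v$, we see that, for small $\varepsilon$, the
conditional probability of \eqref{eq:hit} is zero if $\varrho=0$, and otherwise
is
\begin{equation*}
\lesssim\varepsilon^{1/2}\,\frac{\abs{v}}{\varrho}
\exp\Big(-\frac{\abs{v}^2}{8\varrho^2}\Big)
\lesssim\varepsilon^{1/2}\min\{1,\delta\norm{\Gamma_U^\dagger}\}^{\ell+1}.
\end{equation*}
The mean of the last expression is at most
$\varepsilon^{1/2}\delta^{\ell+1}M(\ell+1)\asymp\varepsilon^{1/2}\delta^\ell$.
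This proves \eqref{eq:over}.

Next, $d\nu/d\mu\lesssim\delta^{-2\beta}/Z$ and
$\delta^{\ell-2\beta}\lesssim\delta^2M(2\beta+2)$. So \eqref{eq:over} implies
the first claim. By Lemma~\ref{lm:step}(iii) and \eqref{eq:dens},
\begin{equation*}
\frac{\EE_\nu[\abs{z^+-z}]}{\abs{z}}
\lesssim\frac{\delta^2}{Z}\,\EE_\mu\big[\Tb(R^{2\beta+1}+\Tb^{2\beta+1})\big]
\le\delta^2R\,M(1)+\frac\vartheta N.
\end{equation*}
The second claim now follows from \eqref{eq:Delta}.

(ii): Here $F(u)>t/2$, so $\delta R\ge1/\sqrt2$ and $g\gtrsim1$ on $\Good$.
Hence $d\nu/d\mu\lesssim1$ and $\EE_\nu[g]\gtrsim1$. We have
$\abs{z^+-z}\lesssim T\sqrt t$ and $\EE_\mu[T^{1/2}]<\infty$, which gives the
last bound. The event $\abs{z^+}\le\varepsilon\abs{z}$ implies both
$\dist(z,E)\le\varepsilon\abs{z}$ and $T\gtrsim1/\zeta$. By
Fact~\ref{fact:gauss}, its probability is
$\lesssim\min\{\varepsilon,\zeta\}\le(\varepsilon\zeta)^{1/2}$. The bound on
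$\EE_\nu[\Delta]$ follows from \eqref{eq:Delta} and $\min\{1,x\}\le\sqrt x$.
\end{proof}

\begin{lemma}\label{lm:hold}
There are constants $J,\varepsilon,t_1>0$ with the following property. If the
chain starts at $z\in\Val$ and $t=f(z)\le t_1$, then, with probability at least
$1/2$, $\abs{z_k}\ge\exp(-J)\abs{z}$ for all $k\le\varepsilon N(t)$.
\end{lemma}

\begin{proof}
Let $J\ge1$, $0<\varepsilon\le1$, and $K=\lfloor\varepsilon N(t)\rfloor$. Let
$\tau$ be the first $k$ with $\abs{z_k}<\exp(-J)\abs{z}$, and let
$\sigma=\min\{\tau,K\}$. A subscript $k$ refers to the pair $(z_k,f_k)$, while
$\delta,L,M,N$ without subscript refer to the level $t$. We write $\lesssim_J$
when the constant may depend on $J$, and $o_J(1)$ for a term that tends to $0$
as $t\to0$ with $J$ fixed. For $k<\sigma$ we have $t\lesssim_Jf_k\le t$.

If $\tau\le K$, then $\sum_{k<\sigma}\Delta_k>J$. So Lemma~\ref{lm:jump} gives
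$J\,\PP(\tau\le K)\lesssim\Sigma_1+\Sigma_2+\Sigma_3$, where
\begin{equation*}
\Sigma_1=\EE\sum_{k<\sigma}\zeta_k^{1/2}g_k,\qquad
\Sigma_2=\EE\sum_{k<\sigma}\delta_k^2R_kM_k(1),\qquad
\Sigma_3=\EE\sum_{k<\sigma}\frac{\vartheta_k}{N_k}.
\end{equation*}
By \eqref{eq:tele},
$\Sigma_1\lesssim_Jt^{1/4}\abs{z}^{-1/2}\asymp\delta^{1/2}$, so
$\Sigma_1=o_J(1)$.

\emph{Case $\kappa>0$.} Here $\vartheta_k\lesssim1$, so
$\Sigma_3\lesssim_J\varepsilon$. Since $M(2\beta)\asymp1$, \eqref{eq:dens} gives
$\nu(\Good)\gtrsim1$ and $d\nu/d\mu\lesssim\Tb^{2\beta}$. Thus
$\EE_\nu[\chi]\le1-c$ and, by Lemma~\ref{lm:step}(ii),
\begin{equation*}
\EE\big[\sqrt{F(u_{k+1})}\,\big\vert\,z_k\big]
\le(1-c)\sqrt{F(u_k)}+c'f_k^{1/p}M_k(2\beta+1).
\end{equation*}
Summing over $k<\sigma$ yields
$\EE\sum_{k<\sigma}\sqrt{F(u_k)}\lesssim_J\sqrt t+Kt^{1/p}M(2\beta+1)$, and hence
$\EE\sum_{k<\sigma}R_k\lesssim_J1/\delta+K\,M(2\beta+1)$. By H\"older's
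inequality, $M(1)M(2\beta+1)\le M(2\beta+2)$. Since $M(1)\lesssim L$, we obtain
\begin{equation*}
\Sigma_2\lesssim_J\delta L+K\delta^2M(2\beta+2)\lesssim\delta L+\varepsilon.
\end{equation*}

\emph{Case $\kappa\le0$.} If $t$ is small in terms of $J$, then $L_k\asymp L$
and $N_k\asymp N\lesssim L^2$ for $k<\sigma$, with constants independent of $J$.
From $R_k\le2/\delta_k$ we get $\Sigma_2\lesssim\delta L^3$. If $\ell=1$, then
$\vartheta_k\le1$ and $\Sigma_3\lesssim1$. Suppose that $\ell\ge2$. Since
$R_k^+\le R_{k+1}$ and $R_0\ge1$, whenever $\sigma\ge1$ we have
\begin{equation*}
\sum_{k<\sigma}\log(R_k^+/R_k)\le\log R_{\sigma-1}^+
\le\log(2/\delta_{\sigma-1})\lesssim L.
\end{equation*}
Lemma~\ref{lm:drift}(ii) now gives
$\EE\sum_{k<\sigma}\vartheta_k\lesssim K+L\lesssim N$. So again
$\Sigma_3\lesssim1$.

In both cases, $J\,\PP(\tau\le K)\le c_2+c_J\varepsilon+o_J(1)$, with $c_2$
independent of $J$. We choose $J\ge4c_2$, then $\varepsilon$ small, and then
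$t_1$ small.
\end{proof}

\begin{lemma}\label{lm:visit}
There are $c_0\in\left]0,1\right[$ and $\lambda_0>0$ such that, for every
$\lambda\in\left]0,\lambda_0\right]$, the chain started at $z_0$ satisfies
\begin{equation}
\PP\big(\#\{k\,\vert\,c_0\lambda\le\abs{z_k}\le\lambda/c_0\}
\ge c_0N(\lambda^q)\big)\ge c_0.
\end{equation}
\end{lemma}

\begin{proof}
We show that, with probability $\gtrsim1$, the chain visits a point $z\in\Val$
with $\abs{z}\asymp\lambda$. After such a visit, all iterates have norm
$\lesssim f(z)^{1/q}\asymp\lambda$, so the statement follows from
Lemma~\ref{lm:hold} and \eqref{eq:N}. By the strong Markov property, it is
enough to prove the three steps below and to apply them in the order 1, 3 (if
needed), 2.

\emph{Step} 1: With probability at least $1/4$, the chain visits a point with
$\abs{z}\asymp\lambda$.
Choose $\lambda_0$ so that, with probability at least $1/2$, the first iterate
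in $\{f\le t_0\}$ has norm larger than $\lambda_0$. Restart the chain from such
an iterate, and let $\sigma$ be the first $k$ with $\abs{z_k}\le\lambda$. It is
finite by Remark~\ref{rmk:global}. For $i\ge0$, let
$I_i=\{k\,\vert\,2^i\lambda<\abs{z_k}\le2^{i+1}\lambda\}$. If
$\abs{z_\sigma}\le\varepsilon\lambda$, then
$\abs{z_{k+1}}\le\varepsilon2^{-i}\abs{z_k}$ for some $i$ and some $k\in I_i$.
By Lemma~\ref{lm:jump} and the last bound in \eqref{eq:dens},
\begin{equation*}
\PP(\abs{z_\sigma}\le\varepsilon\lambda)\lesssim\sum_{i\ge0}(\varepsilon2^{-i})^{1/4}\,
\EE\sum_{k\in I_i}\big(\mathbf 1_\Val(z_k)+\zeta_k^{1/2}\big)g_k.
\end{equation*}
The inner sum is $\lesssim1$ by \eqref{eq:tele}. Indeed, for $k\in I_i$ we have
$f_k\asymp(2^i\lambda)^q$ when $z_k\in\Val$, while in all cases
$\zeta_k^{1/2}\le f_k^{1/4}(2^i\lambda)^{-1/2}$ and $f_k\lesssim(2^i\lambda)^2$.
Hence $\PP(\abs{z_\sigma}\le\varepsilon\lambda)\le1/2$ for a small constant
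$\varepsilon$.

\emph{Step} 2: There is $\bar\zeta>0$ such that, from a point $z$ with
$f(z)\le t_0$ and $\zeta\le\bar\zeta$, the chain reaches a point $z'\in\Val$
with $\abs{z'-z}\le\abs{z}/2$ with probability at least $1/2$.
Let $\sigma$ be the first time in $\Val$. By Lemma~\ref{lm:jump}(ii) and
\eqref{eq:tele},
\begin{equation*}
\EE\sum_{k<\sigma}\abs{z_{k+1}-z_k}^{1/2}\lesssim\EE\sum_{k<\sigma}f_k^{1/4}g_k
\le4(\bar\zeta\abs{z})^{1/2}.
\end{equation*}
For small $\bar\zeta$, Markov's inequality shows that, with probability at least
$1/2$,
\begin{equation*}
\sum_{k<\sigma}\abs{z_{k+1}-z_k}
\le\Big(\sum_{k<\sigma}\abs{z_{k+1}-z_k}^{1/2}\Big)^2\le\frac{\abs{z}}2.
\end{equation*}
On this event $\sigma$ is finite, because $z_k\to0$.

\emph{Step} 3: If $\abs{z}$ is small and $\zeta>\bar\zeta$, then, with
$\nu$-probability $\gtrsim1$, we have $\abs{z^+}\asymp\abs{z}$ and
$\zeta(z^+)\le\bar\zeta$.
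Here $F(u)\asymp f(z)\asymp\abs{z}^2$, since $G(z)\lesssim\abs{z}^q$. Fix
$c_3\ge1$ such that $\sqrt{f(z)}\le c_3\bar\zeta\abs{z}$ on $\{f\le t_0\}$. With
$\mu$-probability $\gtrsim1$, the matrix $\Gamma_U$ satisfies $\chi\le1-c$ and
$\norm{\Gamma_U}+\norm{\Gamma_U^\dagger}\lesssim1$. Then
$\norm{\Gamma_U^\dagger w_0}\gtrsim\abs{w_0}\gtrsim(1-\chi)\sqrt{F(u)}\gtrsim\abs{z}$.
Hence, with conditional probability $\gtrsim1$, we also have
$\abs{\Lambda w_0}\ge(c_3+2)\abs{z}$ and $\norm{\Gamma_V}\lesssim1$.

On the resulting event $T\lesssim1$. So Lemma~\ref{lm:step}(i) gives
$\abs{z^+}\lesssim\abs{z}$ and $\abs{\Lambda(w-w_0)}\lesssim\abs{z}^{q-1}$. For
small $\abs{z}$ we deduce $\abs{z^+}\ge\abs{v-\Lambda w}\ge c_3\abs{z}$, and thus
$\zeta(z^+)\le\bar\zeta$. Finally,
$f(z^+)\le f(z-w_0-\Lambda w_0)\le\chi^2F(u)+O(\abs{z}^q)$. Therefore
$g\gtrsim1$ and $d\nu/d\mu\ge g^\beta\gtrsim1$ on this event.
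\end{proof}

\subsection{The rate of convergence}

\begin{theorem}[Adaptive Gaussian sketches]\label{thm:main}
Consider an instance of Problem~\ref{P}, and let $(x_k)$ be generated by
Algorithm~\ref{algo} with $1\le s<d$ and $\beta\ge0$. Set $a=p/(2-p)$ and
$\kappa=r-s+1-2\beta$. Then, as $k\to\infty$, the following hold.
\begin{enumerate}
\item If $\kappa>0$, then
\begin{equation*}
\EE[D_C(x_k)]\asymp
\begin{cases}
k^{-a}&\text{if }\kappa>2\\
(k\log k)^{-a}&\text{if }\kappa=2\\
k^{-2a/\kappa}&\text{if }0<\kappa<2.
\end{cases}
\end{equation*}
\item If $\kappa\le0$ and $s\le r$, then
\begin{equation*}
-\log\EE[D_C(x_k)]\asymp
\begin{cases}
k^{1/3}&\text{if }\kappa=0,\ s<r\\
k^{1/2}&\text{if }\kappa<0,\ s<r,\text{ or }\kappa=0,\ s=r\\
k&\text{if }\kappa<0,\ s=r.
\end{cases}
\end{equation*}
\item If $s>r$, then $-\log\EE[D_C(x_k)]\asymp k$.
\end{enumerate}
In {\rm(i)} and {\rm(ii)}, a lower bound of the same order holds for $D_C(x_k)$
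itself, with probability bounded away from zero uniformly in $k$.
\end{theorem}

\begin{proof}
Recall that $D_C(x_k)=f_k$. Suppose first that $s\le r$. Let
$\bar t_j=2^{-j}t_0$ and $\bar N_j=N(\bar t_j)$. By \eqref{eq:N},
$1\lesssim\bar N_i\lesssim\bar N_j$ for $i\le j$.

Let $\tau$ be the time needed to pass from a sublevel set of $f$ to a smaller
one, and suppose that $\EE[\tau]\le\omega$ for all starting points in the former.
We have $\tau^i\le i!\sum_{k_1\le\dots\le k_i}\mathbf 1_{\{k_i<\tau\}}$, so the
Markov property gives $\EE[\tau^i]\le i!\,\omega^i$. Hence
$\EE[\exp(\theta\tau)]\le\exp(2\theta\omega)$ for $0\le\theta\omega\le1/2$. We
apply this to the successive passages in Remark~\ref{rmk:global} and
Lemma~\ref{lm:halving}, with $\theta=c/\bar N_j$. The strong Markov property and
Markov's inequality yield
\begin{equation}\label{eq:chernoff}
\PP(f_k>\bar t_j)\le
\exp\Big(-\frac{c}{\bar N_j}\Big(k-c'\sum_{i\le j}\bar N_i\Big)\Big).
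\end{equation}

(i): By \eqref{eq:N}, $\bar N_j/\bar N_i\gtrsim2^{c(j-i)}$ for $i\le j$. So
\eqref{eq:chernoff} gives $\PP(f_k>\bar t_i)\lesssim\exp(-ck/\bar N_i)$ for all
$i$. Choose $j$ with $\bar N_j\asymp k$. Then
\begin{equation*}
\EE[f_k]\lesssim\bar t_j+\sum_{i\le j}\bar t_i\,\PP(f_k>\bar t_i)
\lesssim\bar t_j\Big(1+\sum_{i\ge0}2^i\exp(-c'2^{ci})\Big)\lesssim\bar t_j.
\end{equation*}
For the lower bound, choose $\lambda$ with $\lambda^q\asymp\bar t_j$ and
$c_0N(\lambda^q)\ge k+1$. By Lemma~\ref{lm:visit}, with probability at least
$c_0$ there is $k'\ge k$ with $\abs{z_{k'}}\ge c_0\lambda$. In that case
$f_k\ge f_{k'}\gtrsim\lambda^q$. Solving $N(t)\asymp k$ by means of \eqref{eq:N},
where $\delta^2=t^{1/a}$, gives the three rates.

(ii): Here $\bar N_j\asymp(1+j)^\gamma$, with $\gamma=2,1,0$ in the three cases.
Take $j=\lfloor\varepsilon k^{1/(1+\gamma)}\rfloor$, with $\varepsilon$ a small
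constant. By \eqref{eq:chernoff},
\begin{equation*}
\EE[f_k]\le\bar t_j+f(z_0)\,\PP(f_k>\bar t_j)\lesssim\exp(-ck^{1/(1+\gamma)}).
\end{equation*}
For the lower bound, apply Lemma~\ref{lm:visit} to
$\lambda_i=(c_0^2/2)^i\lambda_0$ for $j\le i<2j$, where $j$ is now any large
integer. The intervals $[c_0\lambda_i,\lambda_i/c_0]$ are disjoint. The number of
indices $i$ for which the event of the lemma occurs is at most $j$ and has mean
at least $c_0j$. So it is at least $c_0j/2$ with probability at least $c_0/2$.
In that case, at least $cj^{1+\gamma}$ iterates have norm at least
$c_0\lambda_{2j}$. Choosing $j\asymp k^{1/(1+\gamma)}$ with
$cj^{1+\gamma}\ge k+1$, we get
$f_k\gtrsim\lambda_{2j}^q\ge\exp(-c'k^{1/(1+\gamma)})$ on that event.

(iii): We claim that $\mu(g\ge c)\ge c$ on $\{0<f\le f(z_0)\}$. If
$f(z)\ge t_0$ or $\delta R\ge\rho$, this follows from Lemma~\ref{lm:grad}, with
$e=\Pi_E\nabla f(z)$, and Fact~\ref{fact:gauss}(i). Otherwise, since $s>r$, we
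can choose a unit vector $\omega\in\Ker\Gamma_U$ depending only on $\Gamma_U$.
Then $e=\Gamma\omega$ is a standard Gaussian vector in $V$, and
Lemma~\ref{lm:grad}(i) and (iii) prove the claim.

It follows that $\EE_\nu[g]\gtrsim1$, and hence $\EE[f_{k+1}]\le(1-c)\EE[f_k]$.
It also follows that $d\nu/d\mu\lesssim1$. So, by Fact~\ref{fact:gauss}(i),
$\nu(\abs{z^+}\le\varepsilon\abs{z})\le1/2$ for a small constant $\varepsilon$.
Therefore $\abs{z_k}\ge\varepsilon^k\abs{z_0}$ with probability at least
$2^{-k}$, and $\EE[f_k]\gtrsim(\varepsilon^q/2)^k$.
\end{proof}

\begin{remark}\label{rmk:onestep}
Let $s=r$ and $\beta=1$, so that convergence is linear. By
Lemma~\ref{lm:law}(iii) and \eqref{eq:M},
$\EE_\nu[g]\asymp\delta^2(R^4+\delta^{-3})/(R^2+\delta^{-1})$. At points with
$R=\delta^{-3/4}$ this is $\asymp\delta^{1/2}$, which tends to $0$. Hence the
worst expected contraction factor of one step equals $1$ on every sublevel set
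$\{0<f\le t\}$. A uniform one-step estimate, as used in
\cite{GMMN,KS,STE,YZWZ}, cannot detect this linear rate.
\end{remark}

\section{Application to systems with a sparse solution}\label{sec:appl}

Suppose that $A$ has full column rank $n$ and that the solution of $Ax=b$ has
$r$ nonzero entries, with $1\le r<n$. Then every $x_0\ne x_\star$ gives an
instance of Problem~\ref{P}. Table~\ref{tab} specializes Theorem~\ref{thm:main}
to the two stochastic controls of \cite{KS}. The adaptive control improves the
order of convergence exactly when $r-3\le s\le r$.

\begin{table}[ht]
\centering\small
\caption{Order of $\EE[D_C(x_k)]$ for Gaussian sketches of size $s<n$, with
$a=p/(2-p)$.}\label{tab}
\vspace{1ex}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}\hline
Sketch size & Random ($\beta=0$) & Adaptive random ($\beta=1$)\\\hline\hline
$s>r$ & $\exp(-\Theta(k))$ & $\exp(-\Theta(k))$\\\hline
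$s=r$ & $k^{-2a}$ & $\exp(-\Theta(k))$\\\hline
$s=r-1$ & $(k\log k)^{-a}$ & $\exp(-\Theta(k^{1/3}))$\\\hline
$s=r-2$ & $k^{-a}$ & $k^{-2a}$\\\hline
$s=r-3$ & $k^{-a}$ & $(k\log k)^{-a}$\\\hline
$s\le r-4$ & $k^{-a}$ & $k^{-a}$\\\hline
\end{tabular}
\end{table}

The greedy control over all sketches terminates in one step, since some sketch
satisfies $z_0\in E$. In contrast, suppose that a finite pool of Gaussian
sketches of size $s\le r$ is drawn in advance, and that it is large enough to
determine $x_\star$. Almost surely each of the corresponding subspaces meets $V$
only at $0$. By Theorem~\ref{thm:H2}(ii), no control over this pool has a better
worst-case order than $k^{-a}$. In particular, for $s=r$, adaptive sampling of
fresh sketches converges linearly, while the greedy control over the pool is
polynomial in the worst case.

\section{Conclusion and future work}

For $\ell_p$ Bregman projections with $1<p<2$ and a degenerate limit, we found
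the order of convergence of Gaussian sketching under every power weighting of
the Bregman distance. When the sketch size is below $r$, increasing the power
improves the rate up to $\exp(-\Theta(k^{1/2}))$ and no further. Our constants
depend on the instance, and we have not tracked their dependence on the
dimensions or on $\beta$. Other questions left open are the cost of sampling
from the adaptive law, the effect of letting $\beta$ grow with $k$, the transient
behavior at nearly degenerate solutions, and the case $p>2$.

\end{document}
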